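# Every Listening Device Counts as an Antenna: Near-Optimal Non-Coherent Over-the-Air Computation in Single-Hop Fading Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-coherent over-the-air computation (OAC) needs no instantaneous channel knowledge, but its error stops decreasing as devices are added. In this study, we determine what is gained when the devices overhear each other. We consider $K$ single-antenna, half-duplex nodes, $R$ of which can listen. The Rayleigh fading is independent across links and slots, and the mean link signal-to-noise ratios are known and at least one. For the worst such network, the number of slots per parameter needed to compute an average with mean squared error (MSE) $\varepsilon^2$ is
$$1+\min\left\{\frac1{R\varepsilon^2},\ \frac K{\sqrt R}\ln\frac1\varepsilon\right\},$$
up to factors polylogarithmic in $K$. The upper bound holds for every admissible gain matrix and uses no backhaul. The lower bound, proved for equal gains, holds for all codes, even if the listeners form one antenna array with unlimited feedback. When all nodes listen, polylogarithmically many slots give MSE $1/K$, and about $\sqrt K$ slots give an exact sum with high probability. With a single listener, both tasks take about $K$ slots in the worst case.

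## I. Introduction

OAC uses the superposition of wireless signals to compute a function, such as the average gradient in federated edge learning (FEEL), without collecting its arguments [1]. Aligning the phases of many edge devices (EDs) at an edge server (ES) is difficult. Non-coherent schemes avoid this by adding energies instead of amplitudes [2].

Şahin [3] combined energy detection with a balanced number system, so that the ES recovers an average from the averages of its numerals. The quantization error of this scheme decays exponentially in the number of numerals, but the channel error does not. With base $\beta$, $R$ antennas and input range $v_{\max}$, the MSE for uniform inputs saturates at $v_{\max}^2/(3R\beta)$ as the number of EDs grows. This floor enters the convergence bound for FEEL in [3].

The floor arises because a received sample reveals the total energy only up to a random factor. However, every silent ED receives an independent sample of the same transmission, so a large network already contains a large antenna array. The difficulty is that its elements can communicate only through the same non-coherent channel. We show that these samples can nevertheless be pooled at polylogarithmic cost, whatever the gains, and that this is essentially the best possible in the worst case.

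### A. Related Work

*1) Non-coherent OAC with one receiver:* Dahl, Chen and Larsson [4] compare energy mappings in a common framework, and [5], [6] analyze the resulting noise in federated learning. In these schemes, fading noise is reduced by repetition or by more antennas. Lower bounds for over-the-air optimization on the additive Gaussian channel are given in [7].

*2) Computation with listening devices:* The closest works are those of Michelusi [8] and of Deng, Chen and Larsson [9], where devices run consensus iterations on overheard energies. For strongly convex problems, [8] obtains squared error $O(1/\sqrt t)$ after $t$ iterations. In [9], mean-square convergence to the exact average is proved, and transmit powers and receive scalings are optimized. Both use diminishing step sizes. To our knowledge, neither MSE $1/K$ in polylogarithmic time nor exact summation in about $\sqrt K$ slots was known for arbitrary gains.

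In a collocated collision network, a sum takes order $K$ slots [10]. Spatial reuse permits much faster aggregation under Euclidean path loss [11], but it is unavailable when all gains are equal. Virtual arrays with channel knowledge appear in [12].

*3) Tools:* We use matrix scaling [13] and the cut-matching game of Khandekar, Rao and Vazirani [14]. Repeatedly magnifying a residual goes back to [15]; it is used in quantized consensus [16] and resembles the adaptive range of [3]. Producing signed numerals from the most significant one is the principle of on-line arithmetic [17]. The lower bound builds on the product structure of communication protocols [18] and the sharp Young inequality [19].

### B. Contributions

**A virtual array for every gain matrix:** With $n$ slots per parameter and $n$ at least polylogarithmic in $K$, we achieve MSE $1/(nR)$ up to logarithmic factors. Beyond about $K/\sqrt R$ slots, sums of numerals are computed exactly and the MSE decays exponentially (Theorem 1).

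**A matching lower bound:** For equal gains, no code improves either regime by more than logarithmic factors in $n$. The bound allows coding across parameters, device-specific encoders and unrestricted feedback (Theorem 2).

**A consequence for FEEL:** For bounded gradients and $R=K$, the aggregation noise decreases as $1/K$ with polylogarithmically many slots per parameter (Corollary 2).

*Organization:* Section II gives the model and Section III the scheme. Sections IV and V contain the lower bound and the convergence analysis. Section VI concludes. The longer proofs are in the appendices.

*Notation:* We write $L=\ln K$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. **Throughout, $K$ exceeds an absolute constant.** Differential entropy is $\mathsf h(\cdot)$, and relative entropy is $\mathrm{KL}(\cdot\|\cdot)$.

## II. Preliminaries and System Model

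### A. Signal Model

There are $K$ single-antenna nodes $0,\dots,K-1$, and node $0$ is the ES. A set $\mathcal R\ni0$ of $R$ nodes, called *listeners*, can receive. A slot is one time-frequency resource. In each slot, node $k$ sends $t_k\in\mathbb C$ with $|t_k|\le1$. A listener $l$ that is silent in this slot receives
$$r_l=\sum_{k\ne l}\sqrt{g_{lk}}\,h_{lk}t_k+n_l. \tag{1}$$
All $h_{lk}$ and $n_l$ are $\mathcal{CN}(0,1)$, independent across links and slots, and unknown to all nodes.

The mean signal-to-noise ratios $g_{lk}$ are known. We call the gain matrix *admissible* if $g_{lk}\ge1$ for all $l\in\mathcal R$ and $k\ne l$. We assume no symmetry, geometry or upper bound on the gains, and there is no separate downlink.

### B. Computation Model

Node $k$ holds $\mathbf x_k\in[-1,1]^Q$; the input of the ES may be zero. The target is $\mathbf v=K^{-1}\sum_k\mathbf x_k$. A protocol with $n\ge1$ slots per parameter uses $N=nQ$ slots. Each transmitted symbol may depend on the node's input, its earlier receptions and shared randomness. The ES outputs $\hat{\mathbf v}$, and
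$$\mathrm{MSE}=\sup_{\mathbf x_0,\dots,\mathbf x_{K-1}}\frac1Q\,\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2 .$$
Let $n^*(\varepsilon)$ be the least integer $n\ge1$ such that every admissible gain matrix has a protocol with $\mathrm{MSE}\le\varepsilon^2$.

### C. Balanced Number Systems

Every integer of magnitude at most $(3^D-1)/2$ equals $\sum_{i<D}d_i3^i$ with numerals $d_i\in\{-1,0,1\}$. After scaling, $D$ numerals represent any $x\in[-1,1]$ with error at most $2\cdot3^{-D}$. As observed in [3], the sums of the numerals determine the sum of the represented values. We also use the numerals $\{-1,0,1\}$ in base two, where the representation is redundant.

## III. Proposed OAC Scheme

The scheme treats the $Q$ coordinates separately, so we describe it for scalars.

### A. Key Observation

Suppose that all gains are equal and many nodes listen to one transmission. Each obtains a noisy estimate of the average input, and the mean of these estimates is far more accurate than any one of them. Computing this mean is again an averaging problem. However, the estimates are closer to each other than the inputs were. After a common numeral is subtracted, they can be magnified, so all later noise is attenuated in the final result.

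With unequal gains, different listeners hear different weighted averages. We use power control to preserve the mean, and a schedule to bring the values together.

### B. Transmitters and Receivers

**Lemma 1.** *Let $\mathcal A$ and $\mathcal B\subseteq\mathcal R$ be disjoint and nonempty. There is a nonnegative $\mathcal B\times\mathcal A$ matrix $\mathbf W$, with row sums $1$ and column sums $|\mathcal B|/|\mathcal A|$, such that the following holds. If each $k\in\mathcal A$ holds $u_k\in[-1,1]$, then in $w$ slots each $l\in\mathcal B$ obtains $e_l=(\mathbf W\mathbf u)_l+\xi_l$. The $\xi_l$ are independent, have mean zero, and satisfy*
$$\mathbb Ee^{\lambda\xi_l}\le e^{16\lambda^2/w}\qquad(|\lambda|\le w/8).$$

*Proof.* By Sinkhorn's theorem [13], a positive matrix can be scaled by rows and columns to any positive marginals with equal totals. Hence there are $c_k>0$ such that $W_{lk}=g_{lk}c_k/s_l$, with $s_l=\sum_{k\in\mathcal A}g_{lk}c_k$, has the stated sums. Normalize $\max_kc_k=1$, so that $s_l\ge1$.

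Node $k$ sends energy $c_k(1+u_k)/2$ in each slot. Listener $l$ then receives independent $\mathcal{CN}(0,S_l)$ samples, where $S_l=1+s_l(1+(\mathbf W\mathbf u)_l)/2$. From their mean energy $\bar E_l$ it forms $e_l=2(\bar E_l-1)/s_l-1$. Thus $\xi_l$ is $2S_l/s_l\le4$ times a centered mean of $w$ unit exponentials. The bound follows from $e^{-\theta}/(1-\theta)\le e^{\theta^2}$ for $|\theta|\le1/2$. ∎

Consider noise terms $\xi_i$ from successive uses of Lemma 1, with lengths $w_i$ and possibly adaptive inputs. For deterministic coefficients $a_i$, iterated conditioning shows that $\sum_ia_i\xi_i$ has mean zero and
$$\mathbb E\exp\Big(\lambda\sum_ia_i\xi_i\Big)\le\exp\Big(16\lambda^2\sum_i\frac{a_i^2}{w_i}\Big)\quad\text{if }|\lambda a_i|\le\frac{w_i}8\text{ for all }i. \tag{2}$$

### C. Exchange Schedule

Let each listener hold a value $z_l$. An *exchange* uses disjoint sets $\mathcal A,\mathcal B\subseteq\mathcal R$ of size $\lfloor R/2\rfloor$. Lemma 1 is applied once in each direction to the current values, clipped to $[-1,1]$. Each participant then replaces $z_l$ by $(z_l+e_l)/2$. If no clipping occurs,
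$$\mathbf z\leftarrow\mathbf M\mathbf z+\boldsymbol\xi/2,\qquad\mathbf M=(\mathbf I+\mathbf P)/2,$$
where $\mathbf P$ is doubly stochastic and consists of the two matrices from Lemma 1. For odd $R$, the idle node has $P_{ll}=1$ and $\xi_l=0$.

We choose the two sets, but the gains determine $\mathbf P$. This is the situation of the cut-matching game [14].

**Lemma 2.** *For every admissible gain matrix, there is a sequence of $T=\lceil72L^2\rceil$ exchanges, independent of the data, such that $\|\mathbf M_T\cdots\mathbf M_1-\mathbf 1\mathbf 1^{\mathsf T}/R\|_F\le1/K$.*

The proof is given in Appendix A.

### D. Averaging Numeral by Numeral

Suppose that all $|z_l|\le1/2$, and let $\bar z$ be their mean. For an integer $w\ge L^4$, set
$$D=\lceil10\log_2(Kw)\rceil,\qquad w_i=\lceil2^{-i}w+CT\ln(Kw)\rceil,$$
with $C$ sufficiently large. For $i=0,\dots,D-1$, the listeners perform the following epoch.

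1. Run the $T$ exchanges of Lemma 2, with $w_i$ slots per direction.
2. The ES chooses $d_i\in\{-1,0,1\}$ nearest to $3z_0$. It broadcasts $d_i$ in $w_i$ slots by Lemma 1, and the other listeners round what they receive.
3. Every listener sets $z_l\leftarrow2(z_l-d_i/3)$.

The output is $\hat z=\frac13\sum_{i<D}2^{-i}d_i$. For $R=1$, the transmissions are omitted.

**Lemma 3.** *This procedure uses at most $CL^2w$ slots. There is a zero-mean random variable $\zeta$ with*
$$\mathbb Ee^{\lambda\zeta}\le\exp\Big(\frac{CL^2\lambda^2}{Rw}\Big)\qquad(|\lambda|\le Rw/4)$$
*such that $|\hat z-\bar z-\zeta|\le(Kw)^{-10}$ with probability at least $1-(Kw)^{-10}$.*

The proof is given in Appendix B.

### E. MSE Analysis

**Theorem 1.** *For every admissible gain matrix, every $1\le R\le K$ and every $Q$, the following hold.*

*(a) If $n\ge CL^6$, there is a protocol with $\mathrm{MSE}\le CL^4/(nR)$ and bias at most $K^{-5}$ in each coordinate.*

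*(b) The sum of $K$ inputs in $\{-1,0,1\}$ can be computed exactly in $CL^6K/\sqrt R$ slots, with failure probability at most $K^{-9}$.*

*(c) If $n\ge CL^7K/\sqrt R$, there is a protocol with $\mathrm{MSE}\le\exp\big(-cn\sqrt R/(KL^7)\big)$.*

The proof is given in Appendix C.

**Remark 1.** Theorem 1(a) and (c) also hold if the fading is constant over independent blocks of $\ell$ slots, where $\ell$ divides $Q$. We use each block for the same step of $\ell$ different coordinates. Every coordinate then sees the model (1).

## IV. Lower Bound

**Theorem 2.** *Let all gains equal $\gamma$, where $1\le\gamma\le e^K$. For every $1\le R\le K$ and every $Q$, every protocol satisfies*
$$\mathrm{MSE}\ge\frac c{nRL^4}\quad\text{if }n\le\frac K{\sqrt RL^3},$$
*and*
$$\mathrm{MSE}\ge K^{-2}\exp\Big(-\frac{Cn\sqrt RL^3}K\Big)\quad\text{for all }n.$$
*Both bounds remain true if the listeners are replaced by an $R$-antenna receiver whose samples are given to all nodes after every slot.*

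The proof is given in Appendix D. It reveals all inputs except a small random subset. The hidden inputs then perturb the received energy only slightly, so the channel can nearly be simulated from a few Poisson samples of them. Given these samples, the hidden inputs are almost independent, and their sum remains uncertain.

The last sentence of Theorem 2 covers the setting of [3] with independently fading subcarriers and $R\le K$ antennas. There, another number system or code can lower the floor by at most logarithmic factors when $n\le K/(\sqrt RL^3)$.

**Corollary 1.** *For $0<\varepsilon\le1/2$, let $\Psi=1+\min\{1/(R\varepsilon^2),\,(K/\sqrt R)\ln(1/\varepsilon)\}$. Then*
$$cL^{-4}\Psi\le n^*(\varepsilon)\le CL^7\Psi .$$
*Moreover, for gains as in Theorem 2, computing the sum in Theorem 1(b) with failure probability at most $1/3$ takes at least $cK/(\sqrt RL^4)$ slots.*

*Proof.* The upper bound follows from Theorem 1(a) and (c).

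For the lower bound, put $n_0=K/(\sqrt RL^3)$, and let $n$ achieve MSE $\varepsilon^2$ with equal gains. If $n\le n_0$, then $n\ge c/(R\varepsilon^2L^4)$. Otherwise, both $n>n_0$ and $n\ge cn_0(\ln(1/\varepsilon)-L)$ hold. Together they give $n\ge cn_0L^{-1}\ln(1/\varepsilon)$.

Finally, suppose that exact summation takes $s$ slots. Apply it to $CL$ numerals, repeating each sum $CL$ times and taking the most frequent answer. This gives $\mathrm{MSE}\le K^{-4}$ in $CL^2s$ slots. The second bound of Theorem 2 yields $s\ge cK/(\sqrt RL^4)$. ∎

The extreme cases are as follows, for the worst gain matrix and up to logarithmic factors.

| Listeners | Slots for MSE $1/K$ | Slots for an exact sum |
|---|---|---|
| ES only ($R=1$) | $K$ | $K$ |
| All nodes ($R=K$) | $1$ | $\sqrt K$ |

## V. Convergence Analysis

Let the loss $F:\mathbb R^Q\to\mathbb R$ satisfy $F\ge F^*$ and have a $\Lambda$-Lipschitz gradient. Assume that the entries of the local stochastic gradients are bounded by $v_{\max}$. Assume also that their average is unbiased for $\nabla F$, with total variance at most $\sigma^2/K$. The local data may be heterogeneous.

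In each round, the ES estimates this average by Theorem 1(a) and sets $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta\hat{\mathbf v}_t$. As in [3], the updated model is delivered to the EDs without error.

**Corollary 2.** *For $R=K$, $n=\lceil CL^6\rceil$, $\eta\le1/\Lambda$ and any admissible gain matrix, $T'$ rounds give*
$$\frac1{T'}\sum_{t<T'}\mathbb E\|\nabla F(\boldsymbol\theta_t)\|^2\le\frac{2(F(\boldsymbol\theta_0)-F^*)}{\eta T'}+\frac{2\Lambda\eta(\sigma^2+Qv_{\max}^2)}K+\frac{Qv_{\max}^2}{K^{10}} .$$

*Proof.* Given $\boldsymbol\theta_t$, Theorem 1(a) shows that $\hat{\mathbf v}_t$ has bias $\mathbf b$ with $\|\mathbf b\|^2\le Qv_{\max}^2K^{-10}$. Its total variance is $V\le2(\sigma^2+Qv_{\max}^2)/K$. Smoothness and $\eta\Lambda\le1$ give
$$\mathbb E[F(\boldsymbol\theta_{t+1})\mid\boldsymbol\theta_t]\le F(\boldsymbol\theta_t)-\tfrac\eta2\|\nabla F(\boldsymbol\theta_t)\|^2+\tfrac\eta2\|\mathbf b\|^2+\tfrac{\Lambda\eta^2}2V .$$
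Summing over $t$ proves the claim. ∎

The channel term now decreases as $1/K$, whereas the corresponding term in [3, Theorem 1] saturates.

## VI. Concluding Remarks

We determined the worst-case trade-off between accuracy and slots for non-coherent averaging in single-hop networks, up to logarithmic factors. In this trade-off, $R$ separate radios with arbitrary admissible gains are worth as much as one $R$-antenna array.

The results are asymptotic. The logarithmic factors are large, and we make no claim about performance at small $K$. The scheme needs the exact mean gains, and the cost of learning them is not counted. The lower bound concerns equal gains and fading that is independent across slots; particular geometries can be faster. Characterizing the optimum for each individual gain matrix remains open.

## Appendix A: Proof of Lemma 2

We adapt the potential argument of [14]. The case $R=1$ is trivial. Let $\mathbf y_l$ be the rows of $\mathbf M_t\cdots\mathbf M_1-\mathbf 1\mathbf 1^{\mathsf T}/R$, and let $\Phi=\sum_l\|\mathbf y_l\|^2$. The rows sum to zero, and initially $\Phi\le K$. By convexity and double stochasticity, the next exchange decreases $\Phi$ by at least
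$$\sum_l\|\mathbf y_l\|^2-\sum_{l,k}P_{lk}\Big\|\frac{\mathbf y_l+\mathbf y_k}2\Big\|^2=\frac14\sum_{l,k}P_{lk}\|\mathbf y_l-\mathbf y_k\|^2 .$$

Let $a_l$ be the inner product of $\mathbf y_l$ with a common standard Gaussian vector. The sum $\sum_la_l^2$ has mean $\Phi$ and second moment at most $3\Phi^2$. By the Paley–Zygmund inequality, it is at least $\Phi/2$ with probability at least $1/12$. By a union bound, with probability at least $1-1/K$,
$$(a_l-a_k)^2\le6L\|\mathbf y_l-\mathbf y_k\|^2\quad\text{for all }l,k.$$
Fix a realization with both properties.

Let $\mathcal A$ and $\mathcal B$ index the $\lfloor R/2\rfloor$ smallest and largest $a_l$, and let $\mu$ be a median. Whenever $P_{lk}>0$, we have $(a_l-a_k)^2\ge(a_l-\mu)^2+(a_k-\mu)^2$. Since $\sum_la_l=0$,
$$\sum_{l,k}P_{lk}(a_l-a_k)^2\ge2\sum_l(a_l-\mu)^2\ge2\sum_la_l^2\ge\Phi .$$
Thus $\Phi$ decreases by at least $\Phi/(24L)$. After $T$ exchanges, $\Phi\le Ke^{-3L}=K^{-2}$. ∎

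## Appendix B: Proof of Lemma 3

The number of slots is at most $(2T+1)\sum_iw_i\le CL^2(w+L^2\ln^2(Kw))$. This is at most $CL^2w$ because $w\ge L^4$.

In epoch $i$, let $\boldsymbol\xi^{(i,t)}$ be the noise of exchange $t$, and put
$$\boldsymbol\nu^{(i,t)}=\frac12\sum_{s\le t}\mathbf M_t\cdots\mathbf M_{s+1}\boldsymbol\xi^{(i,s)} .$$
Each row of a stochastic matrix has Euclidean norm at most one. By (2), a given entry of $\boldsymbol\nu^{(i,t)}$ exceeds $1/72$ in magnitude with probability at most $2e^{-cw_i/T}$. A given listener misreads $d_i$ with probability at most $2e^{-cw_i}$. By the choice of $w_i$ and a union bound, none of these events occurs, except with probability $(Kw)^{-10}$. Assume that none occurs.

Suppose that epoch $i$ starts with all $|z_l|\le1/2$ and with mean $\bar z_i$. By induction over the exchanges, all values stay within $1/2+1/72$ in magnitude, so no clipping occurs. By Lemma 2, after the exchanges,
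$$|z_l-\bar z_i|\le\frac1{72}+\frac1{2\sqrt K}\le\frac1{36} .$$
Hence $|z_0-d_i/3|\le1/6+1/36$, and $|z_l-d_i/3|\le1/6+3/36=1/4$ for every $l$. The next epoch therefore also starts with all $|z_l|\le1/2$.

The matrices preserve the mean, so
$$\bar z_{i+1}=2\Big(\bar z_i+\zeta_i-\frac{d_i}3\Big),\qquad\zeta_i=\frac1{2R}\sum_{t,l}\xi^{(i,t)}_l .$$
With $\zeta=\sum_i2^{-i}\zeta_i$, telescoping gives $\hat z-\bar z-\zeta=-2^{-D}\bar z_D$. Its magnitude is at most $(Kw)^{-10}$.

The variable $\zeta$ is defined on the whole probability space. Since $w_i\ge2^{-i}w$, the sum in (2) is at most
$$\sum_i\frac{4^{-i}T}{4Rw_i}\le\frac T{2Rw},$$
and (2) applies for $|\lambda|\le Rw/4$. ∎

## Appendix C: Proof of Theorem 1

**(a)** Take $w=\lfloor n/(CL^2)\rfloor\ge L^4$. Apply Lemma 1 from the non-listeners to $\mathcal R$, and let listener $l$ form
$$y_l=\frac RKx_l+\Big(1-\frac RK\Big)e_l .$$
If $R=K$, take $y_l=x_l$. By the column sums of $\mathbf W$, the mean of the $y_l$ is $v+(1-R/K)\bar\xi$, where $\bar\xi$ is the mean noise. All $|y_l|\le2$, except with probability $2Ke^{-cw}\le(Kw)^{-10}$.

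Apply Lemma 3 to $y_l/4$, clipped to $[-1/2,1/2]$, and output $\hat v=4\hat z$. The variable $\zeta'=(1-R/K)\bar\xi+4\zeta$ has mean zero and variance at most $CL^2/(Rw)$. Outside an event of probability $2(Kw)^{-10}$, we have $|\hat v-v-\zeta'|\le4(Kw)^{-10}$. Also, $|\hat v-v|\le4$ always. The MSE is therefore at most $CL^2/(Rw)\le CL^4/(nR)$. By the Cauchy–Schwarz inequality, the bias is at most $C(Kw)^{-5}\le K^{-5}$.

**(b)** Split the nodes other than the ES into at most $CK/\sqrt R$ groups of size at most $\lceil\sqrt R/2\rceil$. For a group $\mathcal A$, put $\mathcal B=\mathcal R\setminus\mathcal A$. Then $|\mathcal A|\le\sqrt R$ and $|\mathcal B|\ge R/2$.

Apply Lemma 1 with $w=\lceil L^4\rceil$. Then apply Lemma 3, with $z_l$ equal to the clipped value of $e_l/4$ on $\mathcal B$ and zero elsewhere. Except with probability $2(Kw)^{-10}$,
$$\Big|\frac{4R|\mathcal A|}{|\mathcal B|}\hat z-\sum_{k\in\mathcal A}x_k\Big|\le\sqrt R\,|\bar\xi|+8\sqrt R\big(|\zeta|+(Kw)^{-10}\big).$$
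By (2) and Lemma 3, the right side is below $1/2$, except with probability $Ce^{-cL^2}$. Rounding thus gives the sum of the group. Each group uses $CL^6$ slots, and a union bound over the groups completes the proof.

**(c)** We use a linear outer code, as in [1]. Choose a prime $p$ with $2K<p\le4K$. A residue modulo $p$ has $O(L)$ balanced ternary numerals. By (b), a sum in $\mathbb F_p$ therefore costs $CL^7K/\sqrt R$ slots and fails with probability at most $K^{-8}$.

Each node represents its input by $D$ balanced ternary numerals. It encodes them with a common linear code over $\mathbb F_p$ of length $4D$, dimension $D$ and minimum distance at least $D+1$. Such a code exists by the Varshamov bound, since $2^{4D}p^D<p^{3D}$.

The ES computes the $4D$ symbol sums in independent runs and decodes. Decoding fails only if more than $D/2$ sums are wrong, which has probability at most $2^{4D}K^{-4D}\le9^{-D}$. Otherwise, the ES knows all numeral sums modulo $p$, and hence as integers in $[-K,K]$. After the output is clipped to $[-1,1]$, the MSE is at most $8\cdot9^{-D}$. Take $D=\lfloor n\sqrt R/(CKL^7)\rfloor\ge2$. ∎

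## Appendix D: Proof of Theorem 2

We work with the $R$-antenna receiver and full feedback. This model simulates (1), since listener $l$ can read antenna $l$ whenever it is silent. Let $f_S$ be the density of $\mathcal{CN}(\mathbf 0,S\mathbf I_R)$. Given the transmitted symbols, the output of a slot has density $f_S$ with $S=1+\gamma\sum_k|t_k|^2$. Set
$$\rho=\frac1{20\sqrt RL},\qquad J=\lceil4L\rceil,\qquad\tau=\frac J\rho,\qquad u_0=\frac\rho{16},$$
$$m=\lceil L\rceil,\qquad\delta=\frac{u_0}{2m+1},\qquad\alpha=\frac{m\delta}{100}.$$
Thus $\alpha$ is of order $1/(\sqrt RL)$. Write $\pi_i(u)=e^{-\tau u}(\tau u)^i/i!$.

### Step 1: A Poisson majorant of the channel

**Lemma 4.** *There are nonnegative functions $\kappa_0,\dots,\kappa_J,\kappa_\perp$ on $\mathbb C^R$ such that*
$$\tilde f_u=f_1\cdot\Big(\kappa_\perp+\sum_{i=0}^J\pi_i(u)\kappa_i\Big)$$
*satisfies $\int\tilde f_u\le1+3/K$ and $\tilde f_u\ge f_1/K$ for all $u\ge0$, and $\tilde f_u\ge f_{1+u}$ for $0\le u\le u_0$.*

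*Proof.* Expectations in this proof are under $f_1$. With $E=\|\mathbf y\|^2$ and $|u|<1$, expand
$$\ell(u)=\frac{f_{1+u}(\mathbf y)}{f_1(\mathbf y)}=(1+u)^{-R}e^{Eu/(1+u)}=\sum_{s\ge0}a_s(\mathbf y)u^s .$$
Direct integration gives $\mathbb E\,\ell(u)\ell(u')=(1-uu')^{-R}$ near zero. Hence $a_0=1$, $\mathbb Ea_s=0$ for $s\ge1$, and $\sum_sz^s\,\mathbb Ea_s^2=(1-z)^{-R}$. Let $A(z)=\sum_s|a_s|z^s$. By the Cauchy–Schwarz inequality,
$$\mathbb EA(\rho)^2\le\tfrac43(1-4\rho^2)^{-R}\le2 .$$

Define $b_i=\sum_{s\le i}a_s\,i!/((i-s)!\,\tau^s)$. The factorial moments of the Poisson law give $\ell(u)=\sum_{i\ge0}\pi_i(u)b_i$. Also, $\mathbb Eb_i=1$, and $|b_i-1|\le A(\rho)-1$ for $i\le J$.

From the expansion
$$\ln\ell(u)=(E-R)u+\sum_{s\ge2}(-1)^{s-1}(E-R/s)u^s,$$
we obtain $A(\rho)\le\exp(|E-R|\rho+2(E+R)\rho^2)$. This is at most $2$ when $|E-R|\le10\sqrt RL$, and then $b_i\ge0$ for all $i\le J$. Since $E$ is a sum of $R$ unit exponentials, this condition fails with probability at most $3K^{-5}$. Therefore $\kappa_i=\max(b_i,0)$ satisfies
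$$\mathbb E\kappa_i\le1+(6K^{-5})^{1/2}\le1+1/K .$$

For $u\le u_0$, the remaining terms satisfy
$$\sum_{i>J}\pi_i(u)|b_i|\le2^{-J}\sum_{i\ge0}\frac{(2\tau u_0)^i}{i!}|b_i|\le2^{-J}e^{J/8}A(2u_0)\le K^{-2}A(\rho).$$
The choice $\kappa_\perp=1/K+K^{-2}A(\rho)$ gives all three claims. ∎

### Step 2: Inputs and side information

Fix an integer $M$ with $16/\alpha\le M\le K-1$. Form $M$ disjoint groups of $\lfloor(K-1)/M\rfloor\ge K/(4M)$ nodes, excluding the ES. All nodes in group $k$ hold the same vector $X_k$. These vectors are independent and uniform on $[-1,1]^Q$. All other inputs are zero. We bound the Bayes risk, so we may fix the shared randomness.

Put each group in a *hidden set* $H$ independently with probability $\alpha$. Give the decoder $\Omega=(H,(X_k)_{k\notin H})$. The protocol does not use $H$, so $H$ is independent of all inputs and channel outputs.

Consider one slot. Let $p_k\le K\gamma$ be the contribution of group $k$ to $S$. It is a function of $X_k$ and the earlier outputs. Let $B=S-\sum_{k\in H}p_k\ge1$, which is determined by $\Omega$ and the earlier outputs.

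Call $k\in H$ *heavy* if $p_k>\delta B$, and *light* otherwise. For heavy $k$, let $\hat p_k$ be the largest integer power of $1+\delta$ not exceeding $p_k$. For light $k$, let $\hat p_k=0$. Let $U$ list the heavy groups and their values $\hat p_k$. Define
$$S_0=B+\sum_{k\in H}\hat p_k,\qquad q_k=\frac{p_k-\hat p_k}{S_0},\qquad u=\sum_{k\in H}q_k ,$$
so that $S=S_0(1+u)$. With $Z=\sum_{k\text{ light}}p_k/(\delta B)$, we have $u\le\delta(1+Z)\le K$.

### Step 3: The hidden energy is usually small

We claim that in every slot
$$\mathbb E[\text{number of heavy groups}]\le L,\qquad\Pr(u>u_0)\le K^{-3}. \tag{3}$$

Condition on all inputs and outputs, so that only $H$ is random. For an ordered tuple $\mathcal A$ of $i$ distinct groups, write $p_{\mathcal A}=\sum_{k\in\mathcal A}p_k$. Removing $\mathcal A$ from $H$ changes $B$ to $B+p_{\mathcal A}$. Consequently,
$$\mathbb E\sum_{\mathcal A\subseteq H}\prod_{k\in\mathcal A}\frac{p_k}{B+p_{\mathcal A}}=\Big(\frac\alpha{1-\alpha}\Big)^i\,\mathbb E\sum_{\mathcal A\cap H=\emptyset}\prod_{k\in\mathcal A}\frac{p_k}B\le(2\alpha)^i. \tag{4}$$

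For $i=1$, each heavy group contributes at least $\delta/2$ to the left side. Their expected number is thus at most $4\alpha/\delta\le L$.

For $i=m$, a tuple of light groups has $B+p_{\mathcal A}\le2B$. The terms of $Z$ lie in $[0,1]$. If $Z\ge2m$, the sum of their products over ordered tuples is therefore at least $Z(Z-1)\cdots(Z-m+1)\ge m^m$. By (4) and Markov's inequality,
$$\Pr(Z\ge2m)\le\Big(\frac{4\alpha}{\delta m}\Big)^m=25^{-m}\le K^{-3}.$$
Since $Z<2m$ implies $u\le u_0$, this proves (3).

### Step 4: The posterior is nearly a product

In each slot, we introduce an auxiliary variable $V$. It is either a symbol $\perp$ or a vector of counts $(V_k)_{k\in H}$ with total $|V|\le J$. Given $\Omega$ and the earlier outputs, define the kernel
$$G(U,\mathbf y,V\mid x_H)=\mathbb 1\{U=U(x_H)\}\,f_{S_0}(\mathbf y)\cdot\begin{cases}\kappa_{|V|}(\mathbf y/\sqrt{S_0})\prod_{k\in H}\pi_{V_k}(q_k),&V\ne\perp,\\[2pt]\kappa_\perp(\mathbf y/\sqrt{S_0}),&V=\perp.\end{cases}$$
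For fixed $(U,\mathbf y,V)$, this is a product of functions of the individual $x_k$. Indeed, the indicator imposes a separate condition on each group, and $U$ determines $S_0$.

By Poisson convolution, summing over $V$ at the true $U$ gives
$$\tilde f(\mathbf y)=S_0^{-R}\tilde f_u(\mathbf y/\sqrt{S_0}).$$
After the true output $\mathbf y$ is generated, draw $V$ with probability $G/\tilde f$. This does not affect the protocol. The true kernel of $(U,\mathbf y,V)$ is then $G\,f_S/\tilde f$. Give the decoder the record $\Pi$ of these triples over all $N$ slots.

For each value $\omega$ of $\Omega$, define the nonnegative quantities
$$I_\omega=I(X_H;\Pi\mid\Omega=\omega),\qquad\Delta_\omega=\sum_{k\in H}\mathsf h(X_k\mid\Pi,\omega)-\mathsf h(X_H\mid\Pi,\omega).$$
We show that
$$\mathbb EI_\Omega\le CNL^2,\qquad\mathbb E\Delta_\Omega\le5N/K. \tag{5}$$

*The first bound.* We apply the chain rule to $U$, $\mathbf y$ and $V$ in each slot.

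- Since $\delta<p_k\le Ke^K$ for heavy groups, the entries of $U$ come from an alphabet of fewer than $K^4$ symbols. Encoding the list with an end mark and using (3) bounds its entropy by $4L(1+L)$.
- We have $\mathrm{KL}(f_S\|f_{S_0})=R(u-\ln(1+u))\le\min(Ru^2/2,\,K^2)$. By (3), the output $\mathbf y$ contributes at most $Ru_0^2/2+1/K\le1$.
- The variable $V$ takes at most $(M+1)^J+1$ values, so it contributes at most $CL^2$.

*The second bound.* Fix $\omega$. Let $P(\Pi\mid x_H)$ be the true likelihood, and let $G(\Pi\mid x_H)$ be the product of the kernels $G$ over all slots. Write $P(\Pi)$ and $G(\Pi)$ for their averages under the prior.

The law proportional to the prior times $G(\Pi\mid x_H)$ is a product law. Among product laws, the product of the posterior marginals minimizes the relative entropy from the posterior. Hence
$$\Delta_\omega\le\mathbb E\ln\frac{P(\Pi\mid X_H)}{G(\Pi\mid X_H)}+\mathbb E\ln\frac{G(\Pi)}{P(\Pi)} .$$

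By Lemma 4, $G(\cdot\mid x_H)$ has total mass at most $(1+3/K)^N$. Jensen's inequality then bounds the second term by $3N/K$.

The first term is the sum over slots of $\mathbb E\ln(f_S/\tilde f)$. Condition on the inputs and the past. By Lemma 4, this quantity is nonpositive if $u\le u_0$, and at most $L+\mathrm{KL}(f_S\|f_{S_0})\le2K^2$ otherwise. Averaging over $\Omega$ and using (3) gives at most $2/K$ per slot. This proves (5).

### Step 5: From entropy to MSE

We use the sharp Young inequality [19], iterated to $s\ge2$ functions on $\mathbb R^Q$:
$$\|\varphi_1*\cdots*\varphi_s\|_\infty\le(e/s)^{Q/2}\prod_k\|\varphi_k\|_{s/(s-1)} .$$
Let $Y_1,\dots,Y_s$ be possibly dependent bounded random vectors with finite joint entropy. Let $\psi_k$ be their densities and $\psi$ the density of their sum. Taking $\varphi_k=\psi_k^{1-1/s}$ gives
$$\int\psi\Big(\sum_ky_k\Big)\prod_k\varphi_k(y_k)\,dy\le(e/s)^{Q/2}.$$
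Gibbs' inequality therefore yields
$$\mathsf h\Big(\sum_kY_k\Big)\ge\mathsf h(Y_1,\dots,Y_s)-\Big(1-\frac1s\Big)\sum_k\mathsf h(Y_k)+\frac Q2\ln\frac se .$$

Apply this to the posterior of $X_H$, with $s=|H|$. Since $\mathsf h(X_H\mid\Pi,\omega)=sQ\ln2-I_\omega$,
$$\mathsf h\Big(\sum_{k\in H}X_k\,\Big|\,\Pi,\omega\Big)\ge Q\ln2-\frac{I_\omega}s-\Delta_\omega+\frac Q2\ln\frac se .$$
The Gaussian law maximizes entropy for a given second moment. Hence any estimate of $\sum_{k\in H}X_k$ has per-coordinate MSE at least
$$cs\,\exp\Big(-\frac2Q\Big(\frac{I_\omega}s+\Delta_\omega\Big)\Big).$$

Recall that $\alpha M\ge16$. By the Chernoff and Markov inequalities, with probability at least $1/2$ we have $s\ge\alpha M/2$, while $I_\Omega$ and $\Delta_\Omega$ are at most eight times their bounds in (5).

The target $\mathbf v$ equals a vector known from $\Omega$ plus the hidden sum multiplied by a factor of at least $1/(4M)$. Since $\alpha M\le K$, we conclude that
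$$\mathrm{MSE}\ge\frac{c\alpha}M\exp\Big(-\frac{CnL^2}{\alpha M}\Big)\ge\frac c{M\sqrt RL}\exp\Big(-\frac{Cn\sqrt RL^3}M\Big).$$
The choice $M=\min\{K-1,\lceil n\sqrt RL^3\rceil\}$ gives the first bound of Theorem 2, and $M=K-1$ gives the second. Both choices satisfy $M\ge16/\alpha$ for large $K$. ∎
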